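\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{\bf A Sharp Condition Number Threshold For The Newton-Fixed Point
Homotopy On Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The NFPH (Newton-Fixed Point Homotopy) of Jong and Kim for complementarity
problems contains a symmetric positive definite matrix $A$, which the user
chooses. We determine exactly which bounds on the condition number of $A$
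guarantee convergence. If $\cond(A)\le 7+4\sqrt3$, the method solves with
probability one every solvable generalized monotone $C^2$ problem that
satisfies their nonsingularity assumption. Under any larger bound, there are a
matrix $A$ and a strictly convex quadratic program in two variables for which
the method fails from all starting points in a prescribed bounded set. For a
suitable choice of $A$ under any such bound, it is PSPACE-hard to decide
whether the method succeeds on a strongly monotone linear problem. For block
diagonal $A$, the same results hold with the constant $9+4\sqrt2$. In
particular, the convergence theorem of Jong and Kim needs a restriction on $A$.
\end{abstract}

\section{Introduction}

Given $f:\R^n\to\R^n$, the NCP (Nonlinear Complementarity Problem) asks for a
point $x$ with
\begin{equation}\label{ncp}
 x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0 .
\end{equation}
Chow, Mallet-Paret and Yorke \cite{CMY} introduced probability-one homotopies,
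and Watson \cite{W} applied them to \eqref{ncp}. Billups \cite{B} and Billups
and Watson \cite{BW} combined the fixed point homotopy with a smoothing of the
FB (Fischer-Burmeister) function. Hotta and Yoshise \cite{HY} followed paths
defined by the CHKS (Chen-Harker-Kanzow-Smale) function. Facchinei and Kanzow
\cite{FK} analysed regularization by multiples of the identity for
$P_0$-maps. In \cite{JK}, Jong and Kim proposed the NFPH (Newton-Fixed Point
Homotopy), in which a symmetric positive definite matrix $A$ takes the place
of the identity, and applied it to a regularized CHKS system. Their Theorem
3.2 asserts convergence for strictly feasible generalized monotone problems
and block diagonal $A$, under a nonsingularity assumption. Their experiments
on nonlinear equations, all with $A=\alpha I$, indicate that much can be
gained by tuning $A$. Goldberg, Papadimitriou and Savani \cite{GPS} showed
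that finding the solution selected by a homotopy is PSPACE-complete for
Brouwer maps and for games. Their instances are not monotone, and the
difficulty is to identify one solution among several.

In this paper, we show how far the choice of $A$ can be left free. Put
\[
 \kappa_1=7+4\sqrt3\approx13.93,\qquad \kappa_2=9+4\sqrt2\approx14.66 .
\]
In Section 2, under the nonsingularity assumption of \cite{JK}, we prove
probability-one convergence on generalized monotone problems for every $A$
with $\cond(A)\le\kappa_1$ and for every block diagonal $A$ with
$\cond(A)\le\kappa_2$. Strict feasibility is replaced by the necessary
condition that a solution exists. In Section 3, we show that neither constant
can be increased in any dimension $n\ge2$. The examples satisfy all hypotheses
of \cite[Theorem 3.2]{JK}, so that theorem does not hold as stated. We also
show that no other concave symmetric NCP function, smoothed from below, gives
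a constant larger than $\kappa_1$. In Section 4, we prove that for certain
matrices arbitrarily close to either threshold, predicting the success of the
method is PSPACE-hard. The problems used there are linear and uniformly
strongly monotone, so they have a unique solution and are easy to solve by
other means. Section 5 gives a counterexample that can be checked by hand.

\section{Homotopy algorithm below the threshold}

\subsection{Homotopy map}

Norms are Euclidean unless marked otherwise. For a symmetric positive definite
matrix, $\cond$ is the ratio of the largest to the smallest eigenvalue. A
$2n\times2n$ matrix is \emph{block diagonal} if it has the form
$\diag(A_1,A_2)$ with $n\times n$ blocks. We write $h^\pm=\max\{\pm h,0\}$,
and $e_1$ is the first unit vector.

\begin{defn}[\cite{JK}]
The map $f$ is \emph{generalized monotone} if there is a $\delta>0$ such that
$(x-x')^T(f(x)-f(x'))\ge0$ whenever $\|x-x'\|\ge\delta$.
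\end{defn}

For $\mu\ge0$ and $z=(x,y)\in\R^{2n}$, let
\[
 \varphi_\mu(u,v)=u+v-\sqrt{(u-v)^2+4\mu^2},\qquad
 \Phi_\mu(z)=(\varphi_\mu(x_i,y_i))_{i=1}^n,
\]
\[
 H_\mu(z)=\begin{pmatrix}f(x)-y\\ \Phi_\mu(z)\end{pmatrix},\qquad
 F^\mu(z)=H_\mu(z)+\mu z .
\]
(The definition of $\Phi_\mu$ displayed in \cite{JK} has $f_i(x)$ in place of
$y_i$. The proofs there use $y_i$, and we follow the proofs.) The zeros of
$F^0$ are the points $(x,f(x))$ with $x$ a solution of \eqref{ncp}.

Fix $\beta>0$ and a symmetric positive definite $2n\times2n$ matrix $A$. The
NFPH with starting point $a=(a',a'')\in\R^{2n}$ is
\[
 \rho_a(\lambda,z)=\lambda F^\mu(z)
 +(1-\lambda)\big(F^\mu(z)-F^\mu(a)+A(z-a)\big),\qquad \mu=\beta(1-\lambda).
\]
Throughout the paper we put $t=1-\lambda$ and $B=A+\beta I$. Then
\begin{equation}\label{rho}
 \rho_a(\lambda,z)=H_{\beta t}(z)+t\big(Bz-b(t)\big),\qquad
 b(t)=Aa+F^{\beta t}(a).
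\end{equation}
Let $\rho_a^{-1}(0)$ be the zero set in $[0,1)\times\R^{2n}$, and let
$\gamma_a$ be its connected component containing $(0,a)$. We say that
$\gamma_a$ \emph{reaches a solution} if it has an accumulation point
$(1,\bar z)$. In that case $F^0(\bar z)=0$ by continuity. The nonsingularity
assumption of \cite{JK} is the following.

\medskip\noindent
\textbf{Assumption 1.} The map $f$ is $C^2$, and $DF^\mu(z)+A$ is nonsingular
for all $z$ and all $0<\mu\le\beta$.
\medskip

Under this assumption, $D_a\rho_a=-t(DF^\mu(a)+A)$ and $D_z\rho_a(0,a)$ are
nonsingular. The standard probability-one theorem then takes this form.

\begin{thm}[\cite{CMY}, see also \cite{BW}]\label{std}
Suppose that Assumption 1 holds and that $z\mapsto F^\beta(z)+Az$ is
injective. Then, for almost all $a$, the set $\gamma_a$ is a smooth curve that
starts at $(0,a)$ and leaves every compact subset of $[0,1)\times\R^{2n}$. If
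this curve is bounded, it reaches a solution.
\end{thm}

We use three elementary properties of the CHKS function. First,
\begin{equation}\label{minbd}
 2\min\{u,v\}-2\mu\le\varphi_\mu(u,v)\le2\min\{u,v\}.
\end{equation}
Second, as in \cite{HY}, for $q\in\R^n$,
\begin{equation}\label{chks}
 \Phi_\mu(z)=-2q\iff x+q\ge0,\ \ y+q\ge0,\ \
 (x_i+q_i)(y_i+q_i)=\mu^2\ \text{ for all } i.
\end{equation}
Third, for $\mu>0$ there is a diagonal $S$ with entries in $(-1,1)$ such that
\begin{equation}\label{jac}
 DH_\mu(z)=\begin{pmatrix}f'(x)&-I\\ I-S&I+S\end{pmatrix}.
\end{equation}

\begin{rem}\label{mono}
Let $f$ be monotone and $C^2$. For $\zeta=(\xi,\eta)$, \eqref{jac} gives
$\zeta^TDH_\mu(z)\zeta\ge-\eta^TS\xi\ge-\frac12\|\zeta\|^2$. Hence
$z\mapsto H_\mu(z)+\frac12z$ is monotone for $\mu>0$, and by continuity for
$\mu=0$. In particular, the hypotheses of Theorem \ref{std} hold if
$A\succeq2I$.
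\end{rem}

\subsection{Global convergence}

The constant $\kappa_1$ comes from the factor $3/4$ in the next inequality.

\begin{lem}\label{key}
Let $\xi,\eta,P,Q\in\R^n$, $\ve>0$ and $E\ge0$ satisfy
\[
 \xi^T(\eta-\ve P)\ge0,\qquad (\xi+\ve Q)^T(\eta+\ve Q)\le\ve E .
\]
Then
$\|\xi-P\|^2+\|\eta-2Q\|^2\ge\frac34(\|\xi\|^2+\|\eta\|^2)-2E$.
\end{lem}

\begin{proof}
Subtracting the first hypothesis from the second gives
\[
 U:=\xi^TP+(\xi+\eta)^TQ+\ve\|Q\|^2\le E .
\]
Put $w=\eta-\xi$ and $\omega=\ve/(8+4\ve)$. We expand the squares and then
minimize over $Q$:
\begin{align*}
 &\|\xi-P\|^2+\|\eta-2Q\|^2-\tfrac34(\|\xi\|^2+\|\eta\|^2)+2U\\
 &\qquad=\|P\|^2+\|2Q-\tfrac12w\|^2+2\ve\|Q\|^2+\tfrac12\xi^T\eta
 \ \ge\ \|P\|^2+\omega\|w\|^2+\tfrac12\xi^T\eta .
\end{align*}
It suffices to show that the last expression is nonnegative. This is clear if
$\xi^T\eta\ge0$. Otherwise $\xi^T\eta=-k\|\xi\|^2$ with $k>0$. Then
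$\xi^TP\le-k\|\xi\|^2/\ve$ and $\xi^Tw=-(1+k)\|\xi\|^2$. By the
Cauchy--Schwarz inequality, the expression is at least
\[
 \|\xi\|^2\Big(\frac{k^2}{\ve^2}+\omega(1+k)^2-\frac k2\Big).
\]
This quadratic in $k$ is positive, because its discriminant is
\[
 \frac14-2\omega-\frac{4\omega}{\ve^2}
 =-\frac{\ve^2-2\ve+4}{4\ve(2+\ve)}<0 .\qedhere
\]
\end{proof}

\begin{lem}\label{est}
Let $B$ be symmetric positive definite. Suppose that $\cond(B)<\kappa_1$, or
that $B$ is block diagonal and $\cond(B)<\kappa_2$. Then there is a constant
$C$, depending only on $B$, with the following property. If $0<t\le1$,
$E\ge0$, and the vectors $\zeta=(\xi,\eta)$, $d$ and $(p,2q)=B\zeta+d$ in
$\R^{2n}$ satisfy
\begin{equation}\label{two}
 \xi^T(\eta-tp)\ge0,\qquad(\xi+tq)^T(\eta+tq)\le tE,
\end{equation}
then $\|\zeta\|\le C(\|d\|+\sqrt E)$.
\end{lem}

\begin{proof}
1) Let $\cond(B)<\kappa_1$, and let $c$ be the mean of the two extreme
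eigenvalues of $B$. Then
\[
 \sigma:=\|I-B/c\|=\frac{\cond(B)-1}{\cond(B)+1}
 <\frac{\kappa_1-1}{\kappa_1+1}=\frac{\sqrt3}2 .
\]
Apply Lemma \ref{key} with $P=p/c$, $Q=q/c$, $\ve=ct$, and $E/c$ in place of
$E$. This gives
\[
 \tfrac34\|\zeta\|^2-2E/c\le\|\zeta-(B\zeta+d)/c\|^2
 \le(\sigma\|\zeta\|+\|d\|/c)^2 .
\]
Hence $(\sqrt3/2-\sigma)\|\zeta\|\le\|d\|/c+\sqrt{2E/c}$.

2) Let $B=\diag(B_1,B_2)$ and $\cond(B)<\kappa_2$. Choose $m>0$ and
$r\in[3,4+2\sqrt2)$ so that the spectrum of $B$ lies in $[m,(2r+1)m]$. Then
$B_1\succeq mI$ and $\|B_2/m-(r+1)I\|\le r$. Put $s=\xi+\eta$. From
\eqref{two} we obtain $\xi^Tp+s^Tq\le E$ and $\xi^T\eta\ge t\xi^Tp$. Therefore
\begin{equation}\label{blk}
 2\xi^TB_1\xi+s^TB_2\eta\le2E+4\|\zeta\|\|d\|,\qquad
 \xi^T\eta\ge-\|\zeta\|\|d\| .
\end{equation}
On the other hand,
\begin{align*}
 (2\xi^TB_1\xi+s^TB_2\eta)/m&\ge2\|\xi\|^2+(r+1)s^T\eta-r\|s\|\|\eta\|\\
 &=\big[2\|s\|^2-r\|s\|\|\eta\|+(r-1)\|\eta\|^2\big]+(r-3)\xi^T\eta .
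\end{align*}
Our choice of $r$ gives $r^2<8(r-1)$. So the bracket is a positive definite
form in $(\|s\|,\|\eta\|)$, and it is at least a positive constant times
$\|\zeta\|^2$. Since $r\ge3$, \eqref{blk} now yields
$\|\zeta\|^2\le C'(E+\|\zeta\|\|d\|)$, which proves the claim.
\end{proof}

\begin{thm}\label{conv}
Let $\beta>0$. Suppose that $\cond(A)\le\kappa_1$, or that $A$ is block
diagonal and $\cond(A)\le\kappa_2$. Let $f$ be a generalized monotone $C^2$
map for which \eqref{ncp} has a solution.

(i) The set $\rho_a^{-1}(0)$ is bounded for every $a\in\R^{2n}$.

(ii) If Assumption 1 holds, then for almost all $a$ the set $\gamma_a$ is a
smooth curve that reaches a solution.

(iii) If $f$ is monotone, then Assumption 1 is not needed. For every $a$, the
set $\rho_a^{-1}(0)$ is the graph of a $C^2$ function of $\lambda\in[0,1)$,
and it reaches a solution.
\end{thm}

\begin{proof}
Adding $\beta I$ strictly decreases the condition number unless it equals $1$.
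So Lemma \ref{est} applies to $B=A+\beta I$.

(i) We prove a little more: the solutions of
\begin{equation}\label{gen}
 H_{\beta t}(z)+t(Bz-b)=0
\end{equation}
are bounded, uniformly for $0<t\le1$ and for $b$ in a bounded set. Let $x^*$
solve \eqref{ncp}, and put $y^*=f(x^*)$ and $z^*=(x^*,y^*)$. For a solution
$z$ of \eqref{gen}, put
\[
 \zeta=(\xi,\eta)=z-z^*,\qquad d=Bz^*-b,\qquad(p,2q)=B\zeta+d .
\]
The first block of \eqref{gen} reads $f(x)-f(x^*)=\eta-tp$. By the second
block and \eqref{chks}, the vectors $u=x+tq$ and $v=y+tq$ are nonnegative and
$u^Tv=n\beta^2t^2$. Hence
\begin{equation}\label{gap}
 (\xi+tq)^T(\eta+tq)=(u-x^*)^T(v-y^*)\le u^Tv\le tn\beta^2 .
\end{equation}
If $\|\xi\|\ge\delta$, then \eqref{two} holds with $E=n\beta^2$, and Lemma
\ref{est} bounds $\zeta$.

Now let $\|\xi\|<\delta$. Then $\eta-tp=O(1)$, $p=O(1+\|\eta\|)$ and
$2q=B_2\eta+O(1)$, where $B_2\succ0$ is the lower right block of $B$. From
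\eqref{gap} we get $tq^T\eta\le n\beta^2-\xi^T(\eta+tq)$, and so
$t\|\eta\|^2=O(1+\|\eta\|)$. It follows in turn that $t\eta$, $tp$ and $\eta$
are bounded.

(ii) By the case $t=1$ of \eqref{gen}, the map $F^\beta(z)+Az=H_\beta(z)+Bz$
is proper. By Assumption 1, it is a local homeomorphism. Hadamard's theorem
states that a proper local homeomorphism of $\R^{2n}$ is bijective
\cite[Section 5.3]{OR}. Theorem \ref{std} and part (i) give the result.

(iii) Suppose that $D_z\rho_a(\lambda,z)\zeta=0$ with $\lambda<1$, and put
$(p,2q)=B\zeta$. By \eqref{jac},
\[
 \eta-tp=f'(x)\xi,\qquad(I-S)(\xi+tq)+(I+S)(\eta+tq)=0 .
\]
So \eqref{two} holds with $d=0$ and $E=0$, and Lemma \ref{est} gives
$\zeta=0$. Thus $\rho_a(\lambda,\cdot)$ is a local diffeomorphism. It is
proper by the bound for \eqref{gen}, so it has exactly one zero. The implicit
function theorem and part (i) finish the proof.
\end{proof}

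\begin{rem}
Theorem \ref{conv} covers the strictly feasible problems of \cite{JK}. Suppose
that $\hat x\ge0$ and $f(\hat x)>0$. For all $x\ge0$ of large norm $R$,
\[
 (x-\hat x)^Tf(x)\ge(x-\hat x)^Tf(\hat x)>0 .
\]
The variational inequality for $f$ on the compact convex set
$\{x\ge0:\|x\|\le R\}$ has a solution. By the last inequality this solution
has norm less than $R$, so it solves \eqref{ncp}.
\end{rem}

\section{Homotopy algorithm above the threshold}

\subsection{Two families of matrices}\label{fam}

Let $n=2$ and $z=(x_1,x_2,y_1,y_2)$. We look for $B$ and $r>0$ such that
\begin{equation}\label{bad}
 \ell^TBz_0<0<\ell^TBe_1,\qquad\text{where}\quad
 z_0=(1,0,0,r),\quad\ell=(1,0,\tfrac12,\tfrac r2).
\end{equation}

\emph{Family I.} For $\alpha>0$ and $0<\delta_0\le1/10$, take $r=1$ and
\[
 B=\alpha\left[\begin{pmatrix}1&0&0&-1\\0&2&0&0\\0&0&3&-1\\-1&0&-1&2
 \end{pmatrix}-\delta_0I\right].
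\]
The integer matrix has eigenvalues $2-\sqrt3$, $2$, $2$, $2+\sqrt3$. Hence
$B\succ0$, and $\cond(B)\to\kappa_1$ as $\delta_0\to0$. Also
$\ell^TBz_0=-\frac32\alpha\delta_0$ and
$\ell^TBe_1=\alpha(\frac12-\delta_0)$, so \eqref{bad} holds.

\emph{Family II.} For $\alpha,w_3,w_4>0$ with $w_3^2>8+8/w_4^2$, take
\[
 B=\alpha(I+ww^T),\qquad w=(0,0,w_3,-w_4),\qquad r=\frac4{w_3w_4}.
\]
This matrix is block diagonal. Its condition number $1+w_3^2+w_4^2$ has
infimum $\min(9+w_4^2+8/w_4^2)=\kappa_2$. Condition \eqref{bad} holds because
$\ell^TBe_1=\alpha$ and
\[
 \ell^TBz_0=\alpha\Big(-1+\frac{8(1+w_4^2)}{w_3^2w_4^2}\Big)<0 .
\]

Now fix $\beta>0$ and $\kappa>\kappa_1$. Use Family II if $\kappa>\kappa_2$,
and Family I otherwise. Choose rational parameters with $\cond(B)<\kappa$, and
then take for $\alpha$ a large integer. The matrix $A_0=B-\beta I$ then
satisfies
\begin{equation}\label{A0}
 A_0\succeq2I,\qquad\cond(A_0)\le\kappa,\qquad
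 A_0\text{ is block diagonal if }\kappa>\kappa_2 .
\end{equation}

\subsection{Divergence of the zero curve}

The next lemma uses only an upper bound for $\varphi_\mu$, so we state it for
a general smoothing function. For the CHKS function it applies with $k=2$.

\begin{lem}\label{obs}
Let $n=2$. In the definition of $\rho_a$, let $\varphi_\mu(u,v)$ be any
continuous function of $(\mu,u,v)$ with $\varphi_\mu(u,v)\le k\min\{u,v\}$,
where $k>0$. Suppose that for some $r>0$,
\[
 \ell^TBz_0<0,\qquad z_0=(1,0,0,r),\quad\ell=(1,0,1/k,r/k).
\]
Then for every $R>0$ there are a symmetric positive definite $M$ and
$\lambda_0\in(0,1)$ such that, with $f(x)=Mx-e_1$, the map
$\rho_a(\lambda_0,\cdot)$ has no zero for any $\|a\|\le R$. If also
$\ell^TBe_1>0$, we can arrange that $f(x)>0$ whenever $x_1,x_2\ge\beta$.
\end{lem}

\begin{proof}
Put $g=B\ell$. Since $g_1+rg_4<0$, we can fix $\vartheta$ with
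$g_1/r<\vartheta<-g_4$. For small $t>0$, let $v=(1,-\vartheta t)$ and
$w=(\vartheta t,1)$. These vectors are orthogonal, so
\[
 Mv=t^2v,\qquad Mw=t^{-2}w
\]
defines a symmetric positive definite matrix. Suppose that $\rho_a(1-t,z)=0$
with $\|a\|\le R$. The constants in the $O$-terms below do not depend on $t$,
$a$ or $z$.

Put $\tilde x=x-ta'$, so that $f(x)-tf(a')=M\tilde x-(1-t)e_1$. The two blocks
of \eqref{rho} give
\begin{equation}\label{blocks}
 M\tilde x=y+e_1-t\binom{(Bz)_1}{(Bz)_2}+O(t),\qquad
 \Phi_\mu(z)=-t\binom{(Bz)_3}{(Bz)_4}+O(t).
\end{equation}
By the definition of $M$,
\[
 v^TM\tilde x+rw^T\tilde x=t^2(v^T\tilde x+rw^TM\tilde x)=O(t^2+t^2\|z\|).
\]
Substituting \eqref{blocks} in the left side, we obtain
\begin{equation}\label{comb}
 y_1+rx_2-t(Bz)_1+\vartheta t(rx_1-y_2)=-1+O(t+t^2\|z\|).
\end{equation}
Let $u=z-\frac1k(\Phi_\mu(z),\Phi_\mu(z))\in\R^4$. The bound on $\varphi_\mu$
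says that $u\ge0$. For small $t$, \eqref{blocks} gives $z=u+O(t+t\|u\|)$ and
\[
 y_1+rx_2-t(Bz)_1=u_3+ru_2-tg^Tz+O(t).
\]
Hence \eqref{comb} becomes
\[
 t(r\vartheta-g_1)u_1+(r-tg_2)u_2+(1-tg_3)u_3+t(-\vartheta-g_4)u_4
 =-1+O(t+t^2\|u\|).
\]
For small $t$, all four coefficients on the left are at least $ct$ with a
fixed $c>0$. Therefore $ct\|u\|\le-1+Ct+Ct^2\|u\|$ with a fixed $C$. This is
impossible when $Ct<\min\{1,c\}$. We take $\lambda_0=1-t$ for such a $t$.

If $g_1=\ell^TBe_1>0$, then $\vartheta>0$, and
$M_{12}=\vartheta(t^{-1}-t^3)/(1+\vartheta^2t^2)$ tends to $+\infty$ as
$t\to0$. Choosing $t$ with $\beta M_{12}>1$ gives the last claim.
\end{proof}

\begin{thm}\label{sharp}
Let $n\ge2$, $\beta>0$ and $\kappa>\kappa_1$. There is a symmetric positive
definite $A$ with $\cond(A)\le\kappa$, block diagonal if $\kappa>\kappa_2$,
with the following property. For every $R>0$ there is a map $f(x)=Mx-e_1$,
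with $M$ symmetric positive definite, such that

(i) Assumption 1 holds, and $f(x)>0$ whenever all $x_i\ge\beta$;

(ii) for some $\lambda_0\in(0,1)$, the map $\rho_a(\lambda_0,\cdot)$ has no
zero for any $\|a\|\le R$.

\noindent
Thus $\gamma_a$ reaches a solution for no $a$ with $\|a\|\le R$, and it is
unbounded for almost all such $a$.
\end{thm}

\begin{proof}
For $n=2$, take $A=A_0$ from \eqref{A0}. By \eqref{minbd} and \eqref{bad},
Lemma \ref{obs} applies with $k=2$. For $n>2$, add the components $f_i(x)=x_i$
for $i\ge3$, and extend $A_0$ by diagonal entries equal to its smallest
eigenvalue. The four original equations do not change. Assumption 1 follows
from Remark \ref{mono}. The connected set $\gamma_a$ lies in
$\{\lambda<\lambda_0\}$, so the last claim follows from Theorem \ref{std}.
\end{proof}

\begin{rem}
For large $R$, the ball contains an open set of starting points with all
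$a_i\ge\beta$. So the block diagonal case contradicts \cite[Theorem 3.2]{JK},
also when that theorem is read as a statement about almost all $a$. The
argument there deduces the sign of a component of $A_1(x-a')$ or $A_2(y-a'')$
from the same component of $x$ or $y$, which requires $A_1$ and $A_2$ to be
diagonal. Our examples do not concern diagonal matrices, such as those used in
the experiments of \cite{JK}.
\end{rem}

Recall that $\varphi:\R^2\to\R$ is an NCP function if its zero set is
$\{u\ge0,\ v\ge0,\ uv=0\}$. The next result covers, for example, the smoothed
FB function $u+v-\sqrt{u^2+v^2+2\mu^2}$.

\begin{cor}
Let $\varphi$ be a concave NCP function with $\varphi(u,v)=\varphi(v,u)$.
Replace the CHKS function in $\rho_a$ by a jointly continuous family
$\varphi_\mu\le\varphi$. Let $n=2$, $\beta>0$, $R>0$ and $\kappa>\kappa_1$.
Then there are symmetric positive definite $A$ and $M$, with
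$\cond(A)\le\kappa$, for which conclusion (ii) of Theorem \ref{sharp} holds.
\end{cor}

\begin{proof}
Since $\varphi(u,0)=0$ for $u>0$, a supergradient of $\varphi$ at $(1,0)$ has
the form $(0,k)$. Hence $\varphi(u,v)\le kv$. Concavity and the NCP property
give $\varphi(1,1)>0$, so $k>0$. By symmetry, $\varphi\le k\min\{u,v\}$.

Take $r=1$ in Lemma \ref{obs}. The cosine of the angle between $z_0$ and
$\ell$ is $(k+1)/\sqrt{2k^2+4}$. It is at most $\sqrt3/2$, because
$(k-2)^2\ge0$. Let $\Pi$ be the reflection that exchanges $z_0/\|z_0\|$ and
$\ell/\|\ell\|$. Choose $\sigma$ with
$\sqrt3/2<\sigma<(\kappa-1)/(\kappa+1)$, and put $B=\alpha(I-\sigma\Pi)$. Then
$\ell^TBz_0<0$ and $\cond(B)=(1+\sigma)/(1-\sigma)<\kappa$. For large
$\alpha$, the matrix $A=B-\beta I$ is as required.
\end{proof}

\section{Complexity of the zero curve}

In this section $\varphi_\mu$ is again the CHKS function. We fix a rational
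$\beta>0$, a number $\kappa>\kappa_1$, and the rational data $B$, $r$, $A_0$
of Section \ref{fam}. We first show that one block of four variables acts like
the map $h\mapsto\theta h^+$, with a factor $\theta$ that depends on
$\lambda$. We then connect many blocks into a circuit that uses $\theta$ as
its clock. Simulating circuits along a homotopy by minimum and maximum gates
is an idea found in \cite{GPS}. Erasing an old state by computing the inverse
map is due to Bennett \cite{Ben}.

\subsection{One block}

For $\sigma\ge0$, $0<t\le1$ and $z\in\R^4$, let
\[
 M_\sigma=\begin{pmatrix}\sigma&-r\\r&1\end{pmatrix},\qquad
 G_{\sigma,t}(z)=\binom{M_\sigma x-y}{\Phi_0(z)}+tBz .
\]

\begin{lem}\label{gadget}
There are continuous functions $\Delta_+,\Delta_-$ on $(0,1]$, an algebraic
number $\sigma_0>0$, a point $t_0\in(0,\frac12)$ and a constant $C$ with the
following properties.

(i) $\Delta_-\ge0$, $\Delta_+(\frac12)\ge0$, and
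$\min\Delta_+=\Delta_+(t_0)=-\sigma_0$.

(ii) Let $0<\ve\le1$, $\sigma_0+\ve\le\sigma\le\sigma_0+2$ and $0<t\le1$. If
$G_{\sigma,t}(z)=he_1+d$ with $h\in\R$ and $d\in\R^4$, then
\[
 \Big|x_1-\frac{h^+}{\sigma+\Delta_+(t)}+\frac{h^-}{\sigma+\Delta_-(t)}\Big|
 \le\frac{C\|d\|}\ve,\qquad\|z\|\le\frac{C(|h|+\|d\|)}\ve .
\]
\end{lem}

\begin{proof}
Fix $x_1$, and prescribe the values $d'=(d_2,d_3,d_4)$ of rows 2--4 of
$G_{\sigma,t}$. The second row and column of $B$ vanish off the diagonal, so
row 2 gives
\[
 x_2=(y_2-rx_1+d_2)/(1+tB_{22}).
\]
This is increasing in $y_2$. Since $B\succeq2I$, rows 3 and 4 become an
equation for $y$ that is strongly monotone with modulus $2t$. Its solution is
unique and continuous in $t$. As a function of $(x_1,d')$, it is positively
homogeneous and Lipschitz with constant $O(1/t)$. Define $\pm\Delta_\pm(t)$ to
be the value of $-rx_2-y_1+t(Bz)_1$ for $x_1=\pm1$ and $d'=0$. Then row 1 of
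$G_{\sigma,t}(z)$ equals
\begin{equation}\label{row1}
 (\sigma+\Delta_+(t))x_1^+-(\sigma+\Delta_-(t))x_1^-+O(\|d'\|/t).
\end{equation}

(i) Let $x_1=1$ and $d'=0$. Replace the two minima in $\Phi_0$ by $y_1$ and
$x_2$. The resulting linear system is nonsingular at $t=0$, and its solution
is $z=z_0+O(t)$. For small $t$ it has $y_1<x_1$ and $x_2<y_2$, so it is the
true solution. It satisfies $y_1=-\frac t2(Bz)_3$ and $x_2=-\frac t2(Bz)_4$.
Therefore
\[
 \Delta_+(t)=t\,\ell^TBz=t\,\ell^TBz_0+O(t^2),
\]
which is negative for small $t$ by \eqref{bad}. For $t\ge\frac12$, Remark
\ref{mono} gives $\Delta_+(t)=z^TG_{0,t}(z)\ge0$. So $\Delta_+$ attains a
negative minimum $-\sigma_0$ at some $t_0\in(0,\frac12)$. The graph of
$\Delta_+$ is semialgebraic over $\mathbb Q$, so $\sigma_0$ is algebraic.

Now let $x_1=-1$ and $d'=0$, so that $\Delta_-=rx_2+y_1-t(Bz)_1$. Rows 3 and 4
give
\[
 B_{33}y_1+B_{34}y_2\ge2/t,\qquad B_{34}y_1+(2/t+B_{44})y_2\ge B_{14}.
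\]
Since $B_{34}<0$, we can eliminate $y_1$ and obtain
\[
 (2/t+B_{44}-B_{34}^2/B_{33})\,y_2>B_{14}.
\]
In Family II we have $B_{14}=0$. Then $y_2$, $y_1$ and $x_2$ are positive, and
$\Delta_-=rx_2+y_1+\alpha t>0$. In Family I we have $B_{14}=-\alpha$, and the
coefficient of $y_2$ exceeds $\frac32\alpha$. Then $y_2>-\frac23$ and $x_2>0$.
With $s=\alpha t$, we get
\[
 \Delta_-\ge\frac{2/s+y_2}{3-\delta_0}+s(1-\delta_0+y_2)
 \ge\frac2{3s}-\frac14+\frac s6\ge\frac23-\frac14>0 .
\]

(ii) For any $z,z'$ we have
$G_{\sigma,t}(z)-G_{\sigma,t}(z')=(\Lambda+tB)(z-z')$, where $\Lambda$ has the
form \eqref{jac} with $f'=M_\sigma$ and with the entries of $S$ in $[-1,1]$. A
null vector $(\xi,\eta)$ of $\Lambda$ satisfies $\eta=M_\sigma\xi$ and
$\xi^T\eta\le0$, so it is zero. By compactness, there are $t_1>0$ and $C_1$
such that
\[
 \|z-z'\|\le C_1\|G_{\sigma,t}(z)-G_{\sigma,t}(z')\|
 \qquad(t\le t_1,\ \sigma_0\le\sigma\le\sigma_0+2).
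\]
For $t\le t_1$, the first estimate follows by taking for $z'$ the solution of
$G_{\sigma,t}(z')=he_1$ given by \eqref{row1}. The second follows by taking
$z'=0$. For $t\ge t_1$, both estimates follow from \eqref{row1}, because both
slopes there are at least $\ve$ and $\|z\|=O(|x_1|+\|d'\|)$.
\end{proof}

\subsection{A circuit with a clock}

We use the following result of Eppstein \cite[Theorems 1 and 3]{Ep}. For every
language $\mathcal L$ in PSPACE there is a length-preserving bijection $\pi$
of bit strings such that $\pi$ and $\pi^{-1}$ are computable in polynomial
time, and such that the following holds. From a word one can compute in
polynomial time a string $s$ and a binary integer $J\ge0$, and membership of
the word in $\mathcal L$ is a polynomial-time function of $\pi^J(s)$.

We normalize this as follows. Prefix one bit to the string, and conjugate
$\pi$ by the involution that adds the membership function to this bit modulo
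2. Then conjugate by the translation that moves the initial string to $0$. In
this way a word yields Boolean circuits for a bijection $\pi$ of $\{0,1\}^m$
and for its inverse, an integer $J$, and a bit $b_0$. The word is in
$\mathcal L$ exactly when the first bit of $\pi^J(0)$ equals $b_0$.

\begin{lem}\label{net}
Let $\mathcal L$ be in PSPACE. From a word one can compute in polynomial time
a rational $N\times N$ matrix $W$, a rational vector $c\in\R^N$ and a rational
$\nu\in(0,\frac14]$ with the following property. Write $h=W\xi+c$, and let
\[
 \mathcal S=\{(\theta,\xi)\in[0,1]\times\R^N:\
 |\xi_i-\theta h_i^+|\le\nu(1+|h_i|)\text{ for all }i\}.
\]
There is a relatively open and closed set $\mathcal T\subset\mathcal S$ that
contains all points of $\mathcal S$ with $\theta\le\frac14$, and such that

(i) if the word is in $\mathcal L$, then $\mathcal T$ is bounded;

(ii) if it is not, then $\mathcal T$ has no point with $\theta\ge1-\nu$.
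\end{lem}

\begin{proof}
\emph{1) The intended path.} Put $s_j=\pi^j(0)$ for $j\in\mathbb Z$, and
$L=8J+2$. Let $X(\tau)=s_j$ on $[8j-5,8j+1]$, and interpolate linearly between
these intervals. Let $Y(\tau)=X(\tau-4)$ and $P=(X,Y)\in[0,1]^{2m}$. Then
$P=0$ on $[-1,1]$, so $P_i(\tau)\le\tau$ for $\tau\ge0$. Also $Y=s_J$ on
$[L-3,L+3]$.

We construct a circuit $\Psi$ of polynomial size, made of rational affine
maps, minima and maxima, such that
\begin{equation}\label{snap}
 \Psi(\tau,p)=P(\tau)\qquad\text{if }|\tau|\le L+1\text{ and }
 \|p-P(\tau)\|_\infty\le\tfrac14 .
\end{equation}
Write $[u]=\min\{1,u^+\}$, and apply all operations componentwise. Extend the
circuits for $\pi^{\pm1}$ to $[0,1]^m$ by reading AND, OR and NOT as $\min$,
$\max$ and $1-u$. The function $D(u)=\dist(u,8\mathbb Z)$ is computed on
$|u|\le2^l$ by taking $|u|$ and then applying $u\mapsto\min\{u,2^i-u\}$ for
$i=l,l-1,\dots,3$. We take the least $l$ with $2^l\ge L+3$. For $p=(U,V)$ put
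\[
 \hat U=[2U-\tfrac12],\qquad\hat V=[2V-\tfrac12],\qquad w=[(3-D(\tau))/2],
\]
\[
 g_X=[3-D(\tau+2)],\qquad g_Y=[3-D(\tau-2)],
\]
\begin{align*}
 \Psi^X&=\big(\hat U,\ \min\{w,\hat U\}+\min\{1-w,\pi^{-1}(\hat U)\}\big),\\
 \Psi^Y&=\big(\min\{w,\hat V\}+\min\{1-w,\pi(\hat V)\},\ \hat V\big),\\
 \Psi&=\max\big\{\min\{g_X,\Psi^X\},\ \min\{g_Y,\Psi^Y\}\big\}.
\end{align*}
Assume the conditions in \eqref{snap}. If $g_X>0$, then $\tau\in(8j-5,8j+1)$
for some $j$. In that case $\hat U=X=s_j$ and $Y=ws_j+(1-w)s_{j-1}$, so
$\Psi^X=P$. If $g_Y>0$, then $\tau\in(8j-1,8j+5)$ for some $j$. In that case
$\hat V=Y=s_j$ and $X=ws_j+(1-w)s_{j+1}$, so $\Psi^Y=P$. Finally,
$D(\tau+2)+D(\tau-2)=4$, so one of $g_X,g_Y$ equals $1$. Hence both terms in
the maximum are at most $P$, and one of them equals $P$. This proves
\eqref{snap}.

\emph{2) Definition of $W$ and $c$.} We call $\xi_i$ a node and $h_i$ its
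input. Minima and maxima can be expressed by affine maps and $u\mapsto u^+$.
So the numbers
\[
 o_i=(\tau-\Psi_i(\tau,p))^+,\qquad i=1,\dots,2m,
\]
are the last entries of a list of polynomially many \emph{inner nodes}. The
exact value of each inner node is the positive part of its input, which is an
affine function of $\tau$, $p$ and the earlier inner nodes.

By induction along the list, we compute an integer $\Gamma\ge1$ of polynomial
bit length with the following property. If $|\tau|\le L+1$,
$\|p\|_\infty\le L+1$ and $0\le\theta\le1$, and if all inner nodes satisfy
$|\xi_i-\theta h_i^+|\le e$, then they differ from their exact values by at
most $\Gamma(1-\theta+e)$.

Put $K=100\Gamma L$. Let $v=V_1$ if $b_0=0$, and $v=1-V_1$ if $b_0=1$. The
vector $\xi$ consists of the inner nodes and the following nodes:
\[
\begin{array}{c|c|c|c|c}
 \text{node}&\chi&\tau&p_i&\omega\\\hline
 \text{input}&1&L+K(\chi-1)&\tau-o_i&2\omega+g
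\end{array}
\qquad\text{where } g=\tau-L+v-\tfrac12 .
\]
The node $\omega$ occurs in no input except its own.

\emph{3) Choice of $\nu$.} At a point of $\mathcal S$, let
$e=\nu(1+\max|h_i|)$, with the maximum over all nodes except $\omega$. Every
such node is at least $-e$, and
\begin{equation}\label{apr}
 |\chi-\theta|\le e,\qquad\tau\le L+(K+1)e,\qquad p_i\le\tau^++2e .
\end{equation}
Another induction along the list gives $\max|h_i|\le\Gamma'(1+e)$. Here
$\Gamma'$ is a computable integer of polynomial bit length that does not
depend on $\nu$. Take $\nu=1/(1000K(1+\Gamma'))$. Then $e\le(1+e)/(1000K)$,
and so
\[
 \nu\le e\le1/(500K).
\]
Thus all nodes except $\omega$ are bounded on $\mathcal S$. In particular,
$|\tau|\le L+0.01$ and $\|p\|_\infty\le L+1$.

\emph{4) A tube around the path.} Let $\mathcal T_0$ be the set of points of
$\mathcal S$ with $\|p-P(\tau)\|_\infty\le\frac14$. We claim that
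\begin{equation}\label{tube}
 \|p-P(\tau)\|_\infty<\tfrac15\quad\text{on }\mathcal T_0 .
\end{equation}
At any point of $\mathcal S$ with $\tau\le\frac18$, we have $P(\tau)=0$, and
\eqref{apr} gives $\|p\|_\infty<\frac15$. At any point of $\mathcal S$ with
$\tau>\frac18$, the input of $\tau$ is positive, and so $1-\theta<L/K+e$. Then
$\Gamma(1-\theta+e)\le0.02$. If such a point is in $\mathcal T_0$, then by
\eqref{snap} the exact value of $o_i$ is $\tau-P_i(\tau)$. Hence the input of
$p_i$ is within $0.02$ of $P_i(\tau)$, and
\[
 |p_i-P_i(\tau)|\le e+(1-\theta)+0.02<\tfrac15 .
\]
This proves \eqref{tube}, so $\mathcal T_0$ is open and closed in
$\mathcal S$. The same argument shows that $\theta\le\frac14$ forces
$\tau\le\frac18$. So $\mathcal T_0$ contains all points of $\mathcal S$ with
$\theta\le\frac14$. On $\mathcal T_0$ we have $-\frac15<v<\frac65$ and
$|g|\le L+1$.

\emph{5) The word is in $\mathcal L$.} On $\mathcal T_0$, either $\tau<L-3$,
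or $Y(\tau)=s_J$ and $v<\frac15$. In both cases $g\le-\frac14$. Let
$\mathcal T$ be the part of $\mathcal T_0$ where $|\omega|\le\frac18$. This
set is closed and bounded. On it, the input of $\omega$ is nonpositive, so
$|\omega|\le\nu(L+3)<\frac18$. Hence $\mathcal T$ is also open in
$\mathcal S$. If $\theta\le\frac14$, then
\[
 |\omega|\le\tfrac12|\omega|+\nu(L+2+2|\omega|).
\]
This gives $|\omega|\le4\nu(L+2)<\frac18$, so the point lies in $\mathcal T$.

\emph{6) The word is not in $\mathcal L$.} Take $\mathcal T=\mathcal T_0$, and
suppose that it has a point with $\theta\ge1-\nu$. Then $\chi\ge1-2e$, and
$\tau\ge L-(L+2K+1)e\ge L-0.01$. By \eqref{tube}, $v>\frac45$, so
$g>\frac14$. With $h_\omega=2\omega+g$, we obtain
\[
 \omega\ge\theta h_\omega^+-\nu|h_\omega|-\nu\ge\tfrac12h_\omega-\nu
 >\omega+\tfrac18-\nu .
\]
This is a contradiction, since $\nu<\frac18$.
\end{proof}

\subsection{Hardness of predicting convergence}

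For $n=2N$, group the variables as $z^i=(x^i,y^i)\in\R^2\times\R^2$,
$i=1,\dots,N$. Let $A$ act as $A_0$ on each group. By \eqref{A0},
$\cond(A)\le\kappa$, and $A$ is block diagonal if $\kappa>\kappa_2$.

\begin{thm}\label{hard}
Fix a rational $\beta>0$, $\kappa>\kappa_1$, these matrices $A$, and $R>0$.
For every language $\mathcal L$ in PSPACE, there is a polynomial-time
algorithm that maps a word to a strongly monotone affine map $f$ with rational
data such that the following holds.

(i) If the word is in $\mathcal L$, then the sets $\gamma_a$ with
$\|a\|_\infty\le R$ are uniformly bounded, and for almost all such $a$ the
curve $\gamma_a$ reaches the solution.

(ii) If the word is not in $\mathcal L$, then
$\gamma_a\subset\{\lambda<1-t_0\}$ for all $\|a\|_\infty\le R$.

\noindent
The modulus of strong monotonicity and the Lipschitz constant of $f$ can be
taken independent of the word.
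\end{thm}

\begin{proof}
Take $W$, $c$, $\nu$ from Lemma \ref{net}. Choose rational numbers $\ve>0$ and
$\sigma$ of polynomial bit length with
\[
 \ve\le\min\{1,\nu\sigma_0\},\qquad\ve\sum_{i,j}|W_{ij}|\le\frac{\sigma_0}2,
 \qquad\ve\le\sigma-\sigma_0\le(1+\nu)\ve .
\]
This takes polynomial time, because $\sigma_0$ is a fixed algebraic number.
With an integer $Q>0$ to be chosen, define
\[
 f^i(x)=M_\sigma x^i-\ve\Big(\sum_jW_{ij}x_1^j+Qc_i\Big)e_1,\qquad
 i=1,\dots,N .
\]
This map is strongly monotone with modulus $\min\{1,\sigma_0/2\}$, and its
Lipschitz constant is at most $\|M_\sigma\|+\sigma_0/2$.

Let $\|a\|_\infty\le R$ and $\rho_a(\lambda,z)=0$. The term $-tf(a')$ in
\eqref{rho} multiplies the constant part of $f$ by $\lambda$. By
\eqref{minbd}, we therefore have
\[
 G_{\sigma,t}(z^i)=\ve\Big(\sum_jW_{ij}x_1^j+\lambda Qc_i\Big)e_1+d^i,\qquad
 \|d^i\|\le C_2,
\]
where $C_2$ depends only on $B$, $r$, $\beta$ and $R$. For
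$\lambda\ge\frac12$, put
\[
 \xi_i=\frac{x_1^i}{\lambda Q},\qquad h=W\xi+c,\qquad
 \theta(t)=\frac\ve{\sigma+\Delta_+(t)} .
\]
By Lemma \ref{gadget}(i), $0<\theta(t)\le1$, $\theta(\frac12)\le\nu\le\frac14$
and $\theta(t_0)\ge1-\nu$. By Lemma \ref{gadget}(ii),
\[
 |\xi_i-\theta(t)h_i^+|\le\frac\ve{\sigma_0}|h_i|+\frac{2CC_2}{\ve Q}.
\]
Choose $Q\ge2CC_2/(\ve\nu)$ of polynomial bit length. Then
$(\theta(t),\xi)\in\mathcal S$.

Let $Z$ consist of all points of $\rho_a^{-1}(0)$ with $\lambda\le\frac12$,
together with those that have $\lambda\ge\frac12$ and
$(\theta(t),\xi)\in\mathcal T$. Every zero with $\lambda=\frac12$ is of both
kinds, because $\theta(\frac12)\le\frac14$. Hence $Z$ is open and closed in
$\rho_a^{-1}(0)$, and $\gamma_a\subset Z$.

If the word is not in $\mathcal L$, then $Z$ has no point with $t=t_0$. This
proves (ii).

Suppose that the word is in $\mathcal L$. For $\lambda\le\frac12$, Remark
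\ref{mono} shows that $\rho_a(\lambda,\cdot)$ is strongly monotone with
modulus $\frac12$. So its zero satisfies $\|z\|\le2\|\rho_a(\lambda,0)\|$. For
$\lambda\ge\frac12$, the vector $\xi$ is bounded on $Z$, and then so is $z$ by
Lemma \ref{gadget}(ii). Both bounds are uniform in $a$. Remark \ref{mono} and
Theorem \ref{std} now give (i).
\end{proof}

\begin{cor}
For the same $\beta$ and $A$, the following problem is PSPACE-complete. Given
a strongly monotone affine map $f$ on $\R^{2N}$ with rational data, let $z^*$
be the zero of $F^0$ and let $a=0$. Decide whether $(0,a)$ and $(1,z^*)$ lie
in the same connected component of the zero set of $\rho_a$ in
$[0,1]\times\R^{4N}$.
\end{cor}

\begin{proof}
By \eqref{chks}, the zero set is described by rational polynomial equations
and inequalities of bounded degree. The point $z^*$ is rational and can be
found in polynomial space by trying all index sets. Whether two such points
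are connected in such a set can be decided in polynomial space, by Canny
\cite{Ca}.

For hardness, use Theorem \ref{hard} with $R=1$. In case (ii), the set
$Z\cap\{\lambda<1-t_0\}$ is open and closed in the zero set, and it separates
the two points. In case (i), choose $a_k\to0$ such that each $\gamma_{a_k}$
reaches the solution. The closures of these curves are connected and lie in
one compact set. A subsequence converges in the Hausdorff metric to a
connected set of zeros of $\rho_0$, and this set contains both points.
\end{proof}

For the matrices allowed in Theorem \ref{conv}, the answer to the same
question is always yes, by part (iii) of that theorem.

\section{A numerical example}

We give a counterexample with small data. Its matrix $A$ is block diagonal,
and we make no attempt to bring its condition number close to $\kappa_2$. All
decimals below are exact. Let $n=2$, $\beta=1$ and
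\[
 f(x)=\begin{pmatrix}0.95&5\\5&26.95\end{pmatrix}x-\binom50,\qquad
 A_1=4I,\qquad A_2=\begin{pmatrix}499&-200\\-200&99\end{pmatrix}.
\]
The map $f$ is strongly monotone, and the solution of \eqref{ncp} is
$(100/19,0)$. Assumption 1 holds because $A\succeq4I$. Every
$a=(a_1,\dots,a_4)\in[1,20]^4$ satisfies $a_i\ge\beta$ and $f(a')>0$.

Suppose that $\rho_a(0.99,z)=0$. Put $t=\mu=0.01$ and $b=b(t)$. By \eqref{rho}
and \eqref{minbd},
\begin{align*}
 y_1&=x_1+5x_2-5-tb_1,& 7y_1-2y_2&\ge tb_3,\\
 y_2&=5x_1+27x_2-tb_2,& 2x_2-2y_1+y_2&\ge tb_4 .
\end{align*}
The sum of the inequalities is $5y_1-y_2+2x_2\ge t(b_3+b_4)$. By the
equations, the left side equals $-25-t(5b_1-b_2)$. Hence
\[
 5b_1-b_2+b_3+b_4\le-2500 .
\]
But the definition of $b$ gives
\begin{align*}
 5b_1-b_2+b_3+b_4={}&19.8a_1-5.96a_2+294.01a_3-99.99a_4-25\\
 &+\varphi_\mu(a_1,a_3)+\varphi_\mu(a_2,a_4),
\end{align*}
which is at least $-2144$ on $[1,20]^4$. So no zero curve that starts in this
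cube gets as far as $\lambda=0.99$.

\section{Conclusion}

Under Assumption 1, a bound $\cond(A)\le\kappa$ guarantees probability-one
convergence of the NFPH on all solvable generalized monotone problems if and
only if $\kappa\le7+4\sqrt3$. Among block diagonal matrices, the corresponding
condition is $\kappa\le9+4\sqrt2$. Both constants are independent of $\beta$
and of the dimension $n\ge2$. Below them, $A$ can be tuned freely on solvable
monotone problems. Just above them there are matrices for which the method
fails on strictly convex quadratic programs, and for which its success on
strongly monotone linear problems is PSPACE-hard to predict. These are
worst-case statements: we do not claim that every matrix with a larger
condition number fails.

\end{document}
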